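# Reachability with Vanishing Inputs for Fully Actuated Systems with High-Dimensional Gaussian Process Drift

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks how much input is needed for reachability in a fully actuated system whose drift has $n$ independent, centred Gaussian process components with the standard squared exponential kernel. The drift has magnitude about $\sqrt n$, and a funnel that converges to a small prescribed goal needs an input of that order. We prove that, for all sufficiently large $n$, an input bounded by $\exp(-n^{1/70})$ steers a prescribed state exactly to another prescribed state, however distant, with prior probability at least $1-\exp(-n^{1/70})$. We then give a closed-form funnel controller, selected from finitely many noisy samples, that reaches a goal ball with high probability using four times that input. No bound on the travel time or on the number of samples is obtained.

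## I. INTRODUCTION

Gaussian processes (GPs) are a standard model for the unknown part of a control system [2], [3]. Gorantla et al. [1] model the drift of a fully actuated system by $n$ independent GPs and enforce reachability with a funnel controller [4]. Their controller cancels the learned drift, and they leave input constraints for future work. The constrained case is the one in which the model matters, since an unlimited input can overpower any drift.

Input-constrained funnel designs, from [5] to the recent [6], [7], work along a given reference or demonstration. They do not determine how small the input can be when the route is free. Controllability by small inputs is known for recurrent drifts [8] and for incompressible drifts with small mean [9], [10]. A GP drift with independent components is neither: almost surely it has sinks of every strength. The idea of using chaos to reach a target with small perturbations is due to [11], and mean-field theory predicts chaos in large random systems [12]. We know of no earlier theorem that turns these ideas into a reachability guarantee for GP dynamics.

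This work takes the drift to be a draw from the centred, isotropic squared exponential prior on $\mathbb R^n$, with full actuation and no state constraints. For large $n$, we show that two prescribed states can be joined with probability at least $1-\varepsilon_n$ by an input bounded by
$$\varepsilon_n=\exp(-n^{1/70}),$$
uniformly in their distance (Theorem 4.4). Holding the state in a small prescribed ball, as the funnel of [1] does, instead costs at least $\sqrt n/2$ with high probability (Proposition 5.1). Thus the input needed by a converging funnel grows with the dimension, while the input needed for reachability vanishes faster than any power of it.

The proof shows that a tiny kick drives a trajectory away from the affine span of everything explored before it. Choosing among kicks then steers the state, and a percolation argument avoids the traps. We borrow Gaussian conditioning from [13], white-noise truncation from [14], dynamic renormalization and contours from [15], [16], and the idea of local modification from [17].

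Section II states the problem. Section III approximates the drift and its trajectories and proves the separation estimate. Section IV proves the main theorem and gives the controller. Section V examines its limits.

## II. PROBLEM FORMULATION

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert norm, $B(z,r)$ for a closed ball, $e_1,\dots,e_n$ for the standard basis, and $P_S$ for the orthogonal projection onto $S$. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the following facts [18].

- **(F1)** A $p\times N$ standard Gaussian matrix, $N\le p$, has all singular values within $\sqrt N+t$ of $\sqrt p$, except with probability $2e^{-ct^2}$.
- **(F2)** The supremum of a centred Gaussian process with variances at most $v$ exceeds its mean by $t$ with probability at most $e^{-t^2/2v}$.
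- **(F3)** That mean is at most $C\int_0^\infty\sqrt{\log N(r)}\,dr$, where $N(r)$ is the covering number in the canonical metric. It does not decrease when all increment variances are increased.

### B. Problem Formulation

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n. \tag{1}$$

**Assumption 2.1.** The matrix $g$ is known and continuous, and $g(x)g(x)^T\succeq I_n$.

**Assumption 2.2.** The components of $f$ are independent centred GPs with kernel $k(x,x')=e^{-|x-x'|^2/2}$.

A common signal variance and length scale can be removed by rescaling. As in [3], probabilities refer to this prior. This differs from the fixed RKHS function assumed for the error bound in [1].

**Assumption 2.3.** Measurements $y_j=f(x_j)+w_j$ are available, with i.i.d. centred Gaussian noise independent of $f$. The fixed sequence $(x_j)$ visits every point of $\mathbb Q^n$ infinitely often.

**Problem 2.4.** Find a small $U$ such that any prescribed $a$ can be steered to any prescribed $b$ with $|u|\le U$, with high probability. Find a closed-form controller that reaches a neighbourhood of $b$ using finitely many measurements.

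Put $F=f/\sqrt n$. Write $a\to_\omega b$ if some Lipschitz path from $a$ to $b$ has *defect* $|\dot x-F(x)|\le\omega$ almost everywhere. By the Arzelà–Ascoli theorem this is an $F_\sigma$ event for locally uniform convergence, so it is measurable. After rescaling time, such a path solves (1) with $|u|\le\sqrt n\,\omega$.

## III. GAUSSIAN PROCESS APPROXIMATION

In Sections III and IV, $n$ is sufficiently large and
$$\lambda=\lfloor n^{1/64}\rfloor,\quad \delta=e^{-\lambda},\quad \sigma=e^{-\lambda^2},\quad T=\lambda^3,\quad R=\lambda^5,$$
$$\gamma=1/\lceil\sqrt{n/T}\,\rceil,\quad m=R/\gamma,\quad L=n^2R,\quad \omega_0=e^{-\lambda/2}.$$

### A. White Noise and Queries

Let $\mathcal H=L^2(\mathbb R^n)\oplus\ell^2$. Let $(Wv)_{v\in\mathcal H}$ be the $\mathbb R^n$-valued Gaussian process, linear in $v$, whose components are independent and centred with covariance $\langle v,v'\rangle/n$. Put
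$$\Phi(x)(w)=(2/\pi)^{n/4}e^{-|w-x|^2}.$$
Then $\langle\Phi(x),\Phi(x')\rangle=k(x,x')$, so we may take $F=W\Phi$. The map $\Phi$ is 1-Lipschitz and extends holomorphically, with $|\Phi(x+\mathrm iy)|=e^{|y|^2}\Phi(x)$ pointwise.

A *cylinder* is a set defined by conditions on $(w_1,w_2)$ only. Since $\Phi(x)^2$ is the $\mathcal N(x,I/4)$ density, every cylinder $D$ satisfies
$$\|1_D\Phi(x)\|\le e^{-\operatorname{dist}(x,D)^2}. \tag{2}$$

A *query* is either a vector $1_D\Phi(x)+\sigma\iota$, with *query point* $x$, or a *kick* $\delta\iota$. Here $\iota$ is a basis vector of $\ell^2$ reserved for that query. The *answer* to a query $\psi$ is $W\psi$. The Gram matrix of distinct queries is at least $\sigma^2I$. Queries are a device of the proof, and are not the measurements of Assumption 2.3.

**Lemma 3.1.** Let each of $N$ queries be a function of the earlier answers, and let $v_1,\dots,v_N$ be their Gram–Schmidt orthonormalization. Then the vectors $\zeta_j=Wv_j$ are i.i.d. $\mathcal N(0,I/n)$. The $n\times N$ matrix $Y$ of answers has density proportional to
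$$(\det\Sigma)^{-n/2}\exp\big(-\tfrac n2\operatorname{tr}(\Sigma^{-1}Y^TY)\big), \tag{3}$$
where $\Sigma=\Sigma(Y)$ is the Gram matrix of the queries.

*Proof.* By induction, given the first $j-1$ answers, $W$ has its original law on the orthogonal complement of the first $j-1$ queries. The unit vector $v_j$ is then known and lies in that complement. This proves the first claim. The conditional mean and variance of the $j$th answer are given by the $j$th row of the Cholesky factor of $\Sigma$. Multiplying the conditional densities gives (3). ∎

### B. Local Approximation of the Drift

The *sites* are the points $(2jL,lL,0,\dots,0)$ with $j\ge0$ and $j+l$ even. Two oriented *edges* join the site $(j,l)$ to $(j+1,l\pm1)$. Let $E$ be such an edge, and let $B_E$ be the ball of radius $5L$ about its initial site.

The *epochs* of $E$ are the integers $q$ with $2jL\le qR<2(j+1)L$. Epoch $q$ consists of the *steps* $i=qm,\dots,(q+1)m-1$. Each step of each edge has $5\lambda^{12}$ reserved vectors $\iota$. Queries in epoch $q$ of $E$ use the cylinder
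$$Q=\{(q-1)R\le w_1<(q+2)R,\ |w_2-lL|\le3L\}.$$
A point is *admissible* for this epoch if it is within $n^2$ of $E$ and its first coordinate lies in $[qR-1,(q+1)R+1]$. Points within $R/3$ of an admissible point lie in $B_E$ and are at distance at least $R/2$ from $Q^c$.

Split the noise into independent *cells*: the cylinders $Z$ over the integer unit squares, and the individual vectors $\iota$. Their *levels* are $\Lambda_\iota=|W\iota|$ and
$$\Lambda_Z=\sup e^{\operatorname{dist}(x,Z)}\,|W(1_Z\Phi(x+\mathrm iy))|,$$
where the supremum is over $|(x_3,\dots,x_n)|\le5L$ and $|y|\le1$.

Put $\alpha(Z,E)=(1+\operatorname{dist}(Z,B_E))^{-3}$. Put $\alpha(\iota,E)=1$ if $\iota$ is reserved for $E$, and $0$ otherwise. Call $E$ *regular* if $\alpha(Z,E)\Lambda_Z\le\sqrt\lambda$ for all cells $Z$ of either kind.

**Lemma 3.2.** For every cell and $t\ge\sqrt\lambda$, $\mathbb P\{\Lambda_Z>t\}\le e^{-cnt^2}$. Any $s$ given edges are all irregular with probability at most $e^{-\lambda s/2}$. If $E$ is regular and $x\in B_E$, then
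$$|F(x+\mathrm iy)|\le\lambda\ \text{ for }|y|\le1,\qquad |W(1_{Q^c}\Phi(x))|\le\sigma\ \text{ if }\operatorname{dist}(x,Q^c)\ge R/2. \tag{4}$$

*Proof.* The level of a cylinder is the supremum of a Gaussian process indexed by $x$, $y$ and a unit vector. By (2), its variances are at most $C/n$, and its covering number at radius $r/\sqrt n$ is at most $(n/r)^{Cn}$ for $r\le1$. By (F3), $\mathbb E\Lambda_Z\le C\sqrt{\log n}$. Now (F2) gives the tail bound, and does so for $\Lambda_\iota$ too.

Put $X_Z=\lambda^{-1/2}\Lambda_Z1\{\Lambda_Z>\sqrt\lambda\}$, and let $\alpha_Z$ be the sum of $\alpha(Z,E)$ over the given edges. Then $\alpha_Z\le C$ and $\sum_Z\alpha_Z\le n^Cs$. If all these edges are irregular, then $\sum_Z\alpha_ZX_Z\ge s$. The tail bound and convexity give $\mathbb Ee^{\lambda\alpha_ZX_Z}\le1+\alpha_Ze^{-cn}$. Independence and Markov's inequality prove the second claim.

For a regular edge, a cylinder at distance $r$ from $x$ contributes at most $\sqrt\lambda(1+r)^3e^{-r}$. Summing over cylinders gives (4). ∎

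### C. Approximation of Trajectories

We construct a *branch* $x(t)$, $0\le t\le T$, from a *root* $X$. First make a kick and set $x(0)=X+\delta W\iota$. Then advance over successive intervals of length $\tau=\lambda^{-4}$ by the following Picard scheme.

Let $t_1,\dots,t_d$ be $d=2\lambda^2$ Chebyshev nodes in $[0,\tau]$. Their Lagrange polynomials $\pi_l$ satisfy $\sum_l|\pi_l|\le d$ there. Starting from the constant path $x^0$ at the current point, set
$$x^{r+1}(t)=x^0+\int_0^t\sum_l\pi_l(s)\,W\psi_{r,l}\,ds,$$
where $\psi_{r,l}$ is a new query at $x^r(t_l)$. The branch on this interval is $x^d$. With $\psi(t)=\sum_l\pi_l(t)\psi_{d-1,l}$ on each interval, the whole branch satisfies
$$x(t)=X+W\mu(t),\qquad \mu(t)=\delta\iota+\int_0^t\psi(s)\,ds. \tag{5}$$

A branch is *accurate* if

- $\|\psi(t)-\Phi(x(t))\|\le\sqrt\sigma$ for all $t$;
- every query point is within distance $1$ of the branch;
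- the branch and its query points lie in $B(X,3\lambda^4)$.

A *fan* consists of $\lambda$ branches from one root, computed one after another. It uses a fixed number of queries, at most $5\lambda^{12}$. Each of its points is the root plus a fixed linear combination of its answers. It is accurate if all its branches are.

**Lemma 3.3.** On a regular edge, every branch from an admissible root $X$ is accurate, and $X\to_{\omega_0}x(T)$.

*Proof.* Consider one interval. By (4), $F$ is $\lambda$-Lipschitz near $x^0$, and each answer is within $\lambda\sigma$ of the value of $F$ at its query point. The exact solution $x^*$ of $\dot x=F(x)$ from $x^0$ is holomorphic for $|t|\le1/(2\lambda)$, and stays within $1/2$ of $x^0$ there. Comparison with Taylor polynomials shows that the interpolation errors of $F\circ x^*$ and $\Phi\circ x^*$ on $[0,\tau]$ are at most $2\lambda(1+d)(2\lambda\tau)^d\le\sigma$.

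Hence $h_r=\sup|x^r-x^*|$ satisfies $h_0\le\lambda\tau$ and
$$h_{r+1}\le\tau d\lambda(h_r+\sigma)+\tau\sigma\le h_r/2+\sigma.$$
So $h_{d-1},h_d\le3\sigma$. Using (2), both $|\dot x-F(x)|$ and $\|\psi-\Phi(x)\|$ are at most $Cd\lambda\sigma\le\sqrt\sigma$. The speed is at most $2\lambda$, so induction over the intervals proves accuracy.

Finally, subtract $(1-t)_+\delta W\iota$ from the branch, so that it starts at $X$. This adds at most $2\lambda^2\delta$ to its defect. ∎

### D. Separation of Trajectories

Consider a finite sequence of queries with span $V$. Suppose it contains the queries of an accurate branch, possibly continued by a second accurate branch rooted at its endpoint. Let $x(t)$, $0\le t\le T'$, be the resulting path, where $T'\in\{T,2T\}$.

Let $V_0$ be the span of the queries preceding its first kick. Let $A$ be the smallest affine subspace that contains their query points and the root, and is parallel to their answers and to $e_1,e_2$. Let $P$ be the projection onto the normal space of $A$.

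**Lemma 3.4.** Suppose that, for all $v,v'\in V$,
$$|Wv\cdot Wv'-\langle v,v'\rangle|\le\lambda^{-7}\|v\|\|v'\|, \tag{6}$$
$$|PWv|\ge\tfrac12\operatorname{dist}(v,V_0). \tag{7}$$
Then
$$\sup_z\int_0^{T'}e^{-|x(t)-z|^2/8}dt\le C,\qquad ct\le\Big\|\int_0^t\Phi(x(s))ds\Big\|^2\le Ct\quad(t\ge1), \tag{8}$$
$$\operatorname{dist}(x(t),A)^2\ge ct\qquad(C\lambda\le t\le T'). \tag{9}$$

*Proof.* By (5) and (6), the speed is at most $2$, and a kick moves the path by at most $2\delta$. Thus $k(x(s),x(t))\ge c$ for $|s-t|\le1$. Since $k>0$, we get $\|\int_s^t\Phi(x)\|^2\ge c(t-s)$ when $t-s\ge1$. Another use of (6) gives $|x(t)-x(s)|^2\ge c(t-s)-C$. The path therefore spends time at most $C(1+r^2)$ in any ball of radius $r$. This proves (8).

Write $x(t)=\bar x(t)+p(t)$, with $\bar x(t)\in A$ and $p(t)$ normal to $A$. Define
$$G(s,t)=p(s)\cdot p(t),\qquad \kappa(s,t)=k(\bar x(s),\bar x(t))\,e^{-(|p(s)|^2+|p(t)|^2)/2},$$
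$$\mathcal T[K](s,t)=\int_0^s\!\!\int_0^t\kappa(s',t')K(s',t')\,dt'\,ds'.$$
The kernel $\kappa$ is positive semidefinite and takes values in $(0,1]$. By the Schur product theorem, $\mathcal T$ preserves the order $\succeq$.

The function $\Phi(x)$ is a product of a factor along $A$ and a factor normal to $A$. The normal factor is the same for all $x\in A$. Let $\mathcal H_A$ be the space of products of this normal factor with functions in $L^2(A)$. Since $A$ is parallel to $e_1,e_2$, the $L^2$ part of every query in $V_0$ lies in $\mathcal H_A$.

Let $\Pi$ project onto $L^2(\mathbb R^n)\ominus\mathcal H_A$, and let $\delta\iota$ be the first kick of the path. Then
$$\operatorname{dist}(v,V_0)^2\ge\langle v,\iota\rangle^2+\|\Pi v\|^2,$$
$$\langle\Pi\Phi(x(s)),\Pi\Phi(x(t))\rangle=\kappa(s,t)\big(e^{G(s,t)}-1\big).$$
Extend $\mu$ in (5) along the whole path, and apply (7) to all linear combinations of the vectors $\mu(t)$. By accuracy,
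$$4G\succeq\delta^2+\mathcal T[e^G-1]+\Delta,\qquad \sup|\Delta|\le CT^2\sqrt\sigma, \tag{10}$$
where the exponential is taken pointwise. We draw two conclusions from (10).

*Diffusive growth.* We have $\kappa e^G=k(x(\cdot),x(\cdot))$ and
$$\kappa(s,t)\le e^{-|p(s)|^2/4}e^{-|x(s)-x(t)|^2/8}.$$
On the diagonal, (8) and (10) give $4|p(t)|^2\ge ct-C\int_0^te^{-|p|^2/4}-1$ for $t\ge1$. Fix a large absolute constant $M$, and let $\ell(t)$ be the measure of $\{s\le t:|p(s)|\le M\}$. Then
$$|p(t)|^2\ge ct-C\ell(t)-1. \tag{11}$$

*Exponential growth.* At least $\ell(t)-1$ of the intervals $[j,j+1]\subset[0,t]$ meet $\{|p|\le M\}$. Let $J$ be their number. On the square of each, $\kappa\ge c_1$ for an absolute constant $c_1>0$. Restrict the iterated integral defining $\mathcal T^r[1](t,t)$ so that its $r$ pairs of variables lie in $r$ distinct such squares. This gives
$$\mathcal T^r[1](t,t)\ge\binom Jrc_1^r.$$
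Also $|\mathcal T^r[\Delta](t,t)|\le t^{2r}(r!)^{-2}\sup|\Delta|$.

Since $e^G-1\succeq G\succeq0$, iterating (10) gives $4G\succeq\sum_{r=0}^J4^{-r}\mathcal T^r[\delta^2+\Delta]$. Hence
$$4|p(t)|^2\ge\delta^2(1+c_1/4)^{\ell(t)-1}-CT^2\sqrt\sigma\,e^t.$$
For $t\le\lambda^{3/2}$ the last term is at most $1$. Applying the inequality at the last such time with $|p(t)|\le M$ gives $\ell(\lambda^{3/2})\le C\lambda$.

If $|p|\le M$ at some time $t\ge\lambda^{3/2}$, there is such a time with $\ell(t)\le C\lambda+1$. This contradicts (11). So $\ell(T')\le C\lambda$, and (11) gives (9). ∎

## IV. REACHABILITY USING FUNNEL-BASED CONTROL

### A. Steering by Selection

We define a *run* along an oriented lattice path from the origin. Let $z_i$ be the point of that path with first coordinate $i\gamma$. The run has roots $X_0=0,X_1,\dots$, and we put $\xi_i=P_{e_1^\perp}(X_i-z_i)$.

At a step $i$ of epoch $q$, let $e_*=-\xi_{(q-5)m}/|\xi_{(q-5)m}|$, or $e_*=e_2$ if this is undefined. Compute a fan from $X_i$, and let $D_1,\dots,D_\lambda$ be the displacements of its endpoints. Call the fan *rich* if each of the squares
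$$[0,1]\times[1,2],\qquad[1,2]\times[1,2] \tag{12}$$
contains one of the points $(e_1\cdot D_\beta,\ e_*\cdot D_\beta)/\gamma$.

The run dies unless the fan is accurate and rich. If it survives, it selects the first branch in the first square when $e_1\cdot X_i\ge i\gamma$, and in the second square otherwise. The selected endpoint is $X_{i+1}$.

While the run is alive,
$$|e_1\cdot X_i-i\gamma|\le\gamma,\qquad|X_i-z_i|\le n^2/2. \tag{13}$$
The first bound follows from the selection rule. For the second, note that $\xi_i$ changes by at most $C\lambda^4$ per step, and $z_i$ moves sideways by $\gamma/2$ per step. For $q\ge5$, the inequality $e_*\cdot D_\beta\ge\gamma$ therefore gives
$$|\xi_{i+1}|^2\le|\xi_i|^2-\gamma|\xi_i|+Cm\lambda^8.$$
So $|\xi_i|\le Cm\lambda^8/\gamma\le C\lambda^{10}n$ throughout. In particular, $X_i$ is admissible for the epochs of steps $i$ and $i+1$.

**Lemma 4.1.** Let $i$ be a step of epoch $q$. Fix the history of a living run through epoch $q-6$ and the white noise in $\{w_1<(q-4)R\}$. If $q\le5$, fix nothing. Give the remaining noise its original Gaussian law. Then the probability that the run reaches step $i$ and finds an accurate fan that is not rich is at most $e^{-c\lambda}$.

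*Proof.* Call steps $i-1$ and $i$ the *block*. Call the earlier steps of epochs $q-5,\dots,q$ the *past*. Steps with negative index are omitted. At the cost of a factor $\lambda$, fix in advance the index of the branch selected at step $i-1$. Continue arbitrarily after a death, so that the number $N$ of queries in the past and the block is deterministic. It satisfies
$$N\le30m\lambda^{12}\le n\lambda^{-16}.$$

In epochs $q-5$ and $q-4$, remove from each query its part in the fixed half-space, whose answer is known. Call these queries *mixed*. They are orthogonal to all block queries, because their cylinders are disjoint from those of the block. Later queries do not meet the fixed half-space. If $q\le5$, no query is mixed. Lemma 3.1 applies to the resulting sequence. Let $S$ be the span of the past answers.

*Step 1: typical events.* The directions $e_1,e_*$ are fixed. The space $S$, and the space $A$ attached to any kick, are determined before the subsequent vectors $\zeta_j$ are drawn. By Lemma 3.1 and (F1), the following hold except with probability $e^{-\lambda}$: inequality (6); inequality (7) for each kick of the block; and, for $e\in\{e_1,e_*\}$,
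$$|P_Se|\le\lambda^{-7},\qquad\sum_{j\in\text{block}}(P_Se\cdot\zeta_j)^2\le\frac{C\lambda^{12}|P_Se|^2}{n}. \tag{14}$$
Assume these events, that the run survived the past, and that the fans of the block are accurate.

*Step 2: geometry of the last fan.* Write $D_\beta=W\mu_\beta$ as in (5). By (8), $cT\le\|\mu_\beta\|^2\le CT$. If $\beta'<\beta$, branch $\beta'$ lies in the space $A$ attached to branch $\beta$. Thus (8) and (9) give
$$|\langle\mu_\beta,\mu_{\beta'}\rangle|\le1+C\int_0^Te^{-\operatorname{dist}(x(t),A)^2/4}dt\le C\lambda.$$

Next apply (9) to the selected branch of step $i-1$, continued by branch $\beta$. Every query point of branch $\beta$ is at distance at least $c\sqrt T$ from every past query point. The past Gram matrix is at least $\sigma^2I$. So the projection of $\mu_\beta$ onto the span of the past queries has norm at most
$$\sigma^{-1}\sqrt N\,dT\,e^{-cT}\le\sigma.$$

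It follows from (6) that $|P_SD_\beta|\le C\lambda^{-7}\sqrt T$. Also, up to an error $2\sigma$, the vector $D_\beta$ is a combination of the block vectors $\zeta_j$ whose coefficient vector has norm at most $C\sqrt T$. By (14), (6) and diagonal dominance,
$$|P_Se\cdot D_\beta|\le\gamma/10,\qquad cT\,I\preceq\big[P_{S^\perp}D_\beta\cdot P_{S^\perp}D_{\beta'}\big]_{\beta,\beta'}\preceq CT\,I. \tag{15}$$

*Step 3: rotations.* Let $\mathcal Y$ be the set of answer matrices for which

- the run survives the past, and $|P_Se|\le\lambda^{-7}$ for $e\in\{e_1,e_*\}$;
- all answers have norm at most $4$;
- all block query points lie within $6\lambda^4$ of the first root $X$ of the block;
- (15) holds.

By Steps 1 and 2, it suffices to bound the probability that $Y\in\mathcal Y$ and the last fan is not rich.

Let $O$ be an orthogonal map that fixes $S$ pointwise. Replacing $Y$ by $OY$ leaves the past unchanged and rotates the block about $X$. It preserves $\mathcal Y$, Lebesgue measure and $Y^TY$.

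We check that it almost preserves $\Sigma$. Entries between block queries and mixed queries remain zero. Every other past query point lies in $X+S$, so its distances to the block points are unchanged. Distances within the block are unchanged too. By (2), the corresponding entries equal the values of $k$, apart from fixed diagonal terms, up to $Ce^{-R^2/4}$.

The logarithm of (3) therefore changes by at most $n^C\sigma^{-4}e^{-R^2/4}\le\log2$. Averaging over $O$ with Haar measure gives
$$\mathbb P\{Y\in\mathcal Y,\text{ not rich}\}\le2\sup_{Y\in\mathcal Y}\mathbb P_O\{OY\text{ is not rich}\}. \tag{16}$$

*Step 4: a randomly rotated fan is rich.* We have
$$e\cdot OD_\beta=P_Se\cdot D_\beta+(O^TP_{S^\perp}e)\cdot D_\beta.$$
Let $H=[P_{S^\perp}e_1,P_{S^\perp}e_*]$, and let $\Gamma$ have two independent $\mathcal N(0,P_{S^\perp}/n)$ columns. Then $O^TH$ has the law of $\Gamma(\Gamma^T\Gamma)^{-1/2}(H^TH)^{1/2}$. The $2\times2$ factor is within $C\lambda^{-7}$ of the identity, except with probability $e^{-\lambda}$. It thus suffices that the points $\Gamma^TD_\beta/\gamma$ hit the central square of side $1/2$ in each square of (12).

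By (15), these points form a Gaussian vector in $\mathbb R^{2\lambda}$ with covariance between $cI$ and $CI$. Write it as $\sqrt c\,\theta+\theta'$, with $\theta$ standard Gaussian and independent of $\theta'$. Except with probability $e^{-\lambda}$, we have $|\theta'|^2\le C\lambda$. At least half of the pairs $\theta'_\beta$ are then bounded by an absolute constant. Given $\theta'$, each of the corresponding points hits either specified square with probability at least $c$, independently.

So (16) is at most $Ce^{-c\lambda}$, which proves the lemma. ∎

### B. Reaching Distant Regions

A single run will eventually die. To cover arbitrary distances, we let runs branch over the lattice.

**Proposition 4.2.** For all $a,z\in\mathbb R^n$, with probability at least $1-e^{-c\lambda}$ there is a point $x\in B(z,4L)$ with $a\to_{\omega_0}x$.

*Proof.* By stationarity and isotropy, take $a=0$ and $z$ on the nonnegative first axis. Choose a site $(2K,0)$ within $2L$ of $z$.

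Place a run at the origin and proceed column by column. From each site holding a run, attempt both outgoing edges, omitting irregular ones. If two runs arrive at a site, keep one by a fixed rule. By Lemma 3.3 and (13), it suffices that a run arrives at $(2K,0)$. Call an edge *closed* if it is irregular, or if it is attempted and the run dies on it. A run arrives at every site joined to the origin by an oriented path with no closed edge.

We claim that, for any $s$ given edges,
$$\mathbb P\{\text{all are closed}\}\le e^{-c\lambda s}. \tag{17}$$

Condition on all the numbers $\max(\Lambda_Z,\sqrt\lambda)$. They determine which edges are regular, and the cells remain independent. A cell used by a regular edge has its original law conditioned on $\Lambda_Z\le\sqrt\lambda$. Two edges use at most $n^C$ cells. By Lemma 3.2, this conditioning increases the probability of any event concerning these cells by a factor of at most $2$.

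Let $\mathcal F_q$ be generated by these numbers, the white noise in $\{w_1<(q+2)R\}$, and the variables $W\iota$ of epochs at most $q$. For $q<0$, include only the numbers. The construction through epoch $q$ is $\mathcal F_q$-measurable.

If a run dies on $E$, record the step $i$, its epoch $q$, and the preceding edge $E'$, if any. There are at most $n^C$ possible records per edge. To a record attach the event that these edges are regular and that the run attempted on $E'$, if continued along $E$, dies at step $i$. This event is defined whether or not that run is the one kept.

The event is $\mathcal F_q$-measurable. By Lemma 3.3 its last fan is accurate. So, by Lemma 4.1, its probability given $\mathcal F_{q-6}$ is at most $2e^{-c\lambda}$. Given $\mathcal F_{q-6}$, it depends only on the reserved vectors of $E,E'$ and on the white noise in $|w_2-lL|\le4L$, where $E$ starts at height $lL$.

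Among any $s$ records on distinct edges, at least $s/120$ have the same edge direction, the same $q$ modulo $6$, and the same $l$ modulo $10$. Those in one epoch $q$ are independent given $\mathcal F_{q-6}$, and those in earlier epochs are $\mathcal F_{q-6}$-measurable. Hence runs die on all $s$ edges with probability at most $n^{Cs}(2e^{-c\lambda})^{s/120}$. Among $s$ closed edges, at least half are closed for the same reason. A union bound over subsets and Lemma 3.2 now prove (17).

Finally use the contour argument in the diamond formed by the oriented paths from $(0,0)$ to $(2K,0)$. If each such path has a closed edge, the boundary of the set reachable from the origin contains a self-avoiding dual path from the upper side of the diamond to its lower side. Each downward step crosses an edge directed out of the reachable set, and that edge is closed. At least half of the steps are downward.

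A dual path of length $\ell$ must start within $C\ell$ lattice steps of an end of the diamond, so there are at most $C\ell3^\ell$ of them. By (17), the failure probability is at most $\sum_{\ell\ge1}C\ell3^\ell e^{-c\lambda\ell/2}$, uniformly in $K$. ∎

### C. Exact Reachability

Fix $n$, $\omega>0$, $r>0$ and $a,b\in\mathbb R^n$. Let $\mathcal A_z$ be the event that $a\to_\omega x$ and $x'\to_\omega b$ for some $x,x'\in B(z,r)$. Let $\mathcal E$ be the event that $a\to_{5\omega}b$ fails.

**Lemma 4.3.** $\mathbb P(\mathcal E\cap\mathcal A_z)\to0$ as $|z|\to\infty$.

*Proof.* Suppose that $a,b\notin B(z,r)$, that $\mathcal A_z$ holds, and that $F$ and its derivative are bounded by $K$ on this ball. By stationarity, the last condition fails with probability tending to $0$ as $K\to\infty$, uniformly in $z$.

Let $p$ be the first point where the path from $a$ meets the ball, and let $\nu$ be the outer normal there. Then $F(p)\cdot\nu\le\omega$, since otherwise the path would have been inside just before. Hence $v=F(p)-2\omega\nu$ satisfies $v\cdot\nu\le-\omega$. There are $s_0>0$ and $r'<r$, depending only on $K,r,\omega$, such that the segment $\{p+sv:0\le s\le s_0\}$ lies in $B(z,r)$, ends in $B(z,r')$, and has $|F-F(p)|\le\omega$ along it.

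Choose a continuous radial cutoff $0\le\chi\le1$ that equals $0$ on $B(z,r')$ and $1$ outside $B(z,r)$. Traversing the segment with velocity $(\chi+\omega/(K+2\omega))v$ has defect at most $4\omega$ for the field $\chi F$. The time-reversed construction applies at the last point where the path to $b$ meets the ball. Inside $B(z,r')$ the field $\chi F$ vanishes, so the two pieces can be joined at speed $\omega$. Thus $a\to_{4\omega}b$ for $\chi F$.

Translated to the origin, the possible functions $(\chi-1)F$ form a precompact set in $C_0(\mathbb R^n;\mathbb R^n)$. The RKHS of $F$ is dense in that space [19]. So there are finitely many RKHS functions $h$, independent of $z$, such that for one of them $F+h(\cdot-z)$ is uniformly within $\omega$ of $\chi F$, and therefore lies outside $\mathcal E$. It remains to show, for each fixed $h$, that
$$\mathbb E\big|1_{\mathcal E}(F+h(\cdot-z))-1_{\mathcal E}(F)\big|\to0.$$

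Approximate $1_{\mathcal E}$ in $L^2$ by a bounded Lipschitz function $\varphi$ of finitely many point values of $F$. The corresponding limit holds for $\varphi$, since $h$ vanishes at infinity. By the Cameron–Martin theorem [20], the shifted law has a density of $L^2$ norm $e^{\|h\|^2/2}$, independently of $z$. The approximation error is therefore small uniformly in $z$. ∎

**Theorem 4.4.** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, let Assumptions 2.1 and 2.2 hold, and fix $a,b\in\mathbb R^n$. With probability at least $1-\varepsilon_n$, some measurable input with $|u(t)|\le\varepsilon_n$ steers (1) from $a$ exactly to $b$ in finite time. Here $\varepsilon_n=\exp(-n^{1/70})$.

*Proof.* Take $\omega=\omega_0$ and $r=4L$. Apply Proposition 4.2 to $F$ from $a$, and to $-F$, which has the same law, from $b$. This gives $\mathbb P(\mathcal A_z)\ge1-2e^{-c\lambda}$ for every $z$. Letting $|z|\to\infty$ in Lemma 4.3 gives $\mathbb P(\mathcal E)\le2e^{-c\lambda}$.

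Outside $\mathcal E$, an input bounded by $5\sqrt n\,e^{-\lambda/2}$ suffices. Both quantities are at most $\varepsilon_n$ for large $n$. ∎

### D. The Funnel Controller

Fix $a\ne b$, a goal $X_b=B(b,r)$ with $r>0$, a tolerance $\varepsilon\in(0,1)$, and $U=4\varepsilon_n$. A *candidate* consists of rationals $t_f>0$ and $0<\rho_0<\min(r,U/2)$, together with a centre
$$\eta(t)=a+s(b-a)+s(1-s)\,\mathsf p(s),\qquad s=t/t_f,$$
where $\mathsf p$ is a vector polynomial with rational coefficients. It is *valid* if $|f(x)-\dot\eta(t)|\le U/2$ whenever $0\le t\le t_f$ and $|x-\eta(t)|\le\rho_0$.

Enumerate the candidates. Stop sampling at the first $N$ for which one of the first $N$ candidates is valid with GP posterior probability at least $1-\varepsilon$. For the first such candidate, apply
$$u(t,x)=-U\,g(x)^T\big(g(x)g(x)^T\big)^{-1}\frac{x-\eta(t)}{\rho(t)},\qquad\rho(t)=\rho_0e^{-t}. \tag{18}$$

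**Theorem 4.5.** Let $n\ge n_0$ and let Assumptions 2.1–2.3 hold. With probability at least $(1-\varepsilon)(1-\varepsilon_n)$, sampling stops and every closed-loop trajectory from $B(a,\rho_0)$ satisfies
$$|x(t)-\eta(t)|\le\rho(t),\quad|u|\le4\varepsilon_n\quad(0\le t\le t_f),\qquad x(t_f)\in X_b.$$

*Proof.* On the event of Theorem 4.4, the proof of that theorem gives a path from $a$ to $b$ with $|\dot x-f(x)|\le U/4$. Extend it slightly by the flow and mollify it. Then adjust its endpoints and duration, and approximate it in $C^1$ by a candidate centre. Since $f$ is continuous, this can be done with $|\dot\eta-f(\eta)|\le U/3$. A small $\rho_0$ then gives a valid candidate.

By the law of large numbers and continuity, the full measurement sequence determines $f$. Lévy's zero–one law shows that the posterior probability of validity of each candidate converges almost surely to its indicator. So sampling stops with probability at least $1-\varepsilon_n$. Given the data at stopping, the selected candidate is valid with probability at least $1-\varepsilon$.

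For a valid candidate, on the boundary $|x-\eta|=\rho$ we have
$$\tfrac{d}{dt}|x-\eta|\le U/2-U<-\rho=\dot\rho.$$
The funnel is therefore invariant. Assumption 2.1 gives $|u|\le U$ inside it, and $|x(t_f)-b|\le\rho_0<r$. ∎

## V. CASE STUDY

We compare Theorem 4.4 with other specifications and dimensions. The comparison is analytic, because the value of $n_0$ provided by the proof is far too large for simulation.

**Proposition 5.1.** Let $g=I_n$ and let Assumption 2.2 hold.

1. For fixed $b$, with probability at least $1-Ce^{-cn}$, no input with $|u|\le\sqrt n/2$ keeps the state in $B(b,1/4)$ for all large times.
2. For every $n$ and $U$, almost surely there is a ball that no input with $|u|\le U$ can leave.
3. For $n=1$ and every $U$, the probability of steering $a$ to $b$ with $|u|\le U$ tends to $0$ as $|a-b|\to\infty$.

*Proof.* For the first claim, put $e=f(b)/|f(b)|$. Given $f(b)$, the process $e\cdot f(x)-k(x,b)|f(b)|$ is centred Gaussian. Its variances are at most $1$ and its increment variances are at most $|x-x'|^2$. Comparison with a linear Gaussian process by (F3), followed by (F2), shows that it is at least $-0.3\sqrt n$ on $B(b,1/4)$, except with probability $e^{-cn}$. By (F1), $|f(b)|\ge0.9\sqrt n$ except with probability $2e^{-cn}$. On these events $e\cdot\dot x\ge0.07\sqrt n$ throughout the ball, so the state leaves it.

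For the second claim, the law of $f$ has full support among continuous fields on a compact set. So, with positive probability, its outward component is below $-U$ on the whole unit sphere. The field is ergodic because $k$ vanishes at infinity. Hence some translate of the sphere has this property almost surely.

For the third claim, assume $b>a$ by symmetry. By ergodicity there is almost surely a point to the right of $a$ at which $f<-U$. No trajectory crosses it from the left. ∎

The first claim applies to every controller whose funnel converges into the interior of $B(b,1/4)$, including that of [1], however accurate its model. The funnel (18) avoids this cost because it passes through the goal along a route chosen from the data.

Repeated visits remain cheap. By Theorem 4.4 and a union bound, for $n\ge n_0$ any $K$ prescribed waypoints can be visited cyclically forever with $|u|\le\varepsilon_n$, with probability at least $1-K\varepsilon_n$.

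The second claim shows that Theorem 4.4 cannot hold for all pairs of states simultaneously. The third shows that some restriction on the dimension is necessary.

## VI. CONCLUSION AND FUTURE WORK

For a fully actuated system with independent isotropic squared exponential GP drift components, reachability between prescribed states in high dimension needs, with high probability, only a stretched-exponentially small input. This holds at every distance, although the drift has size about $\sqrt n$ and contains traps of every strength. A closed-form funnel controller selected from noisy data reaches a goal ball with an input of the same order.

The exponent $1/70$ is not optimized, and the main theorem says nothing about the planar example of [1]. Lemma 4.3 and Theorem 4.5 give no bounds on travel time or sample size. Such bounds remain open, as do other kernels and underactuation. It is also open whether, in a fixed high dimension, every positive input bound gives a reachability probability bounded below uniformly in the distance.
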